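# Confidence estimation of the covariance function of locally stationary Gaussian processes: how much stationarity is needed

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62M10; Secondary 62G15.

*Key words and phrases.* Covariance function, confidence bands, local stationarity, lower bounds.

**Abstract.** We construct confidence bands for the time-averaged covariances of a zero mean Gaussian series of length $n$. The only prior information is that the covariance matrix changes little, in Frobenius norm, under time shifts shorter than a given $N$. Coverage is guaranteed in finite samples and needs no decay of the covariances. If the covariances happen to be dominated by a sequence with $\sum_u(1+|u|)^{2\beta}r_u^{*2}\le R^2$, $\beta>0$, the interval at a fixed lag has length of order $n^{-1/2}+N^{-\beta-1/2}$, and this rate is optimal. Under an additional lower bound on the variance, a valid interval centred at the empirical covariance can have asymptotically the oracle length, uniformly over this class, if and only if $N/n^{1/(2\beta+1)}\to\infty$. The constants in the bands are explicit but large.

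## 1 Introduction

Suppose that we observe a zero mean Gaussian vector $X=(X_0,\dots,X_{n-1})^\top$ with covariance matrix $V=(r_{s,t})$. The empirical covariance at lag $k$ and its mean are

$$\widehat r_k=\frac1{n-k}\sum_{s=0}^{n-k-1}X_sX_{s+k},\qquad \theta_k=\frac1{n-k}\sum_{s=0}^{n-k-1}r_{s,s+k}.$$

For a stationary process, $\theta_k$ is the covariance function. Write $\sigma_k^2=\operatorname{Var}\widehat r_k$. We look for intervals that cover $m$ of the values $\theta_k$ simultaneously with probability at least $1-\alpha$.

Our starting point is Theorem 5.4 of Giurcanu and Spokoiny (2002). They assume that

- $|r_{s,s+k}|\le r_k^*$, with $\sum r_k^*=K_1<\infty$ and $\sum|k|r_k^{*2}<\infty$;
- $(n-k)\sigma_k^2$ is bounded below;
- $|r_{s,s+k}-\bar r_k|\le\delta_n\sigma_k$ for some stationary covariance function $\bar r$.

For $m\le n/3$ they bound the probability that a band $\widehat r_k\pm\lambda'\widetilde\sigma_k$ misses $\bar r$ by $me^{-(\lambda-\delta_n)^2/4}$ plus a remainder. The passage from $\lambda$ to $\lambda'$ involves the unknown sequence $r^*$ and the unknown variance bound. The band is asymptotically wider than necessary. Also, an interval of root-$n$ length results only if the covariances move by $O(n^{-1/2})$ over the whole sample.

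Much has been done since. For stationary series, Jirak (2011) and Xiao and Wu (2011) found Gumbel limits for the maximal error, and Zhang, Paparoditis and Politis (2021) and Hassler, Pohle and Zahn (2025) developed asymptotic simultaneous inference. For locally stationary series, cf. Dahlhaus (1997), asymptotic bands were given by Cui, Levine and Zhou (2020). Koike (2019) approximates maxima of Gaussian quadratic forms. Zhai, Kolar and Wu (2026) bound the bootstrap error for covariance matrices under long memory, with constants that depend on the decay. Yuan (2025) proves empirical Bernstein inequalities for mixing processes. As far as we know, none of these results gives a prescribed finite-sample level when the strength of the dependence is unrestricted.

We replace all three assumptions by one condition, (3.1), which prescribes a time scale $N$ of approximate stationarity and a tolerance $\eta$. Decay of the covariances, measured by the exponent $\beta$ in (3.2), affects only the width. We prove the following.

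1. For $32\le N\le n$ and $\eta\le1/2$ there is an explicit band of level $1-\alpha$ for any set of lags. At lags up to $n/2$ its width is of order $\sqrt{\log 2m}\,(n^{-1/2}+N^{-\beta-1/2})$, without knowledge of $\beta$.
2. A second band also has finite-sample level $1-\alpha$. If $N^{2\beta+1}/n\to\infty$, $\eta\to0$, $m$ is bounded and the variances are nondegenerate, its width is asymptotically that of the oracle band, which uses the true law of the errors. If both limits hold at a polynomial rate, $m$ is unrestricted.
3. At a fixed lag the rate in 1 is optimal among all intervals, and the condition on $N$ in 2 is necessary for intervals centred at $\widehat r_k$.

Under the decay assumed by Giurcanu and Spokoiny, the oracle length thus survives $o(\sqrt n)$ structural breaks of order one.

The goal of combining finite-sample validity with asymptotic efficiency is taken from Romano and Wolf (2000). Spending a small part of the level on a confidence set for the nuisance parameter is the device of Berger and Boos (1994). Our confidence set is related to the balls obtained by risk estimation, see Robins and van der Vaart (2006). Pötscher (2002) gives other impossibility results for confidence sets in time series.

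Section 2 treats $\widehat r_k$ for an arbitrary $V$, and Section 3 introduces the model. Section 4 deals with variance estimation. The bands appear in Section 5 and the lower bounds in Section 6. All proofs are deferred to Section 7.

## 2 Some properties of $\widehat r_k$ for an arbitrary covariance matrix

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the operator norm, and $F=\|V\|$. Let $E_k$ have the entries $\frac12(\mathbf 1_{\{s-t=k\}}+\mathbf 1_{\{t-s=k\}})$. Then $\|E_k\|_\infty\le1$ and $Q_k:=X^\top E_kX=(n-|k|)\widehat r_{|k|}$. The standard deviation of $Q_k$ is

$$s_k(V)=\{2\operatorname{tr}(E_kV)^2\}^{1/2}\le\sqrt2\,\|V\|.$$

Fix a set $\mathcal K\subset\{0,\dots,n-1\}$ of $m\ge1$ lags. Let $q_\alpha(V)$ be the smallest $q\ge0$ such that

$$\mathbf P_V\big(|Q_k-\mathbf EQ_k|\le q\,s_k(V)\text{ for all }k\in\mathcal K\big)\ge1-\alpha .$$

The *oracle band* is $\widehat r_k\pm q_\alpha(V)\sigma_k$. Put $\Lambda(x)=\sqrt{x+\log m}+x$. The first bound grows only like $\sqrt{\log m}$, whatever the dependence.

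**Proposition 2.1.** *For every $V$ and $x\ge1$,*
$$\mathbf P\Big(\max_{k\in\mathcal K}|Q_k-\mathbf EQ_k|>9\|V\|\Lambda(x)\Big)\le4e^{-x}.$$

The oracle band is stable under changes of the matrix and of the level.

**Proposition 2.2.** *Let $U,U'$ be covariance matrices and let $0\le\nu<1/2$ satisfy*
$$\big\{\|U-U'\|\max(\|U\|,\|U'\|)\big\}^{1/2}\le\nu\min_{k\in\mathcal K}s_k(U).$$
*Then $|s_k(U')-s_k(U)|\le2\nu s_k(U)$ for $k\in\mathcal K$. If $x\ge1$ and $\alpha+8e^{-x}<1$, then*
$$q_{\alpha+8e^{-x}}(U')\le\frac{q_\alpha(U)+36\nu\Lambda(x)}{1-2\nu}.$$

**Proposition 2.3.** *Let $s_k(V)>0$ for $k\in\mathcal K$, and let $0<\delta<\alpha\le1/2$. Then $q_\alpha(V)\ge1/25$ and*
$$q_{\alpha-\delta}(V)-q_\alpha(V)\le\frac{4\delta}{\alpha-\delta}\sqrt{\log(2m/\delta)}.$$

## 3 The departure from stationarity

Extend $r_{s,t}$ by zero to $\mathbb Z^2$ and let $V^{(u)}=(r_{s+u,t+u})$. For $N>0$ and $\eta\ge0$, the class $\mathcal V(N,\eta)$ consists of all covariance matrices with

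$$\|V-V^{(u)}\|^2\le\Big(\eta+\frac uN\Big)\|V\|^2\qquad\text{for all integers }u\ge1. \tag{3.1}$$

The class grows when $N$ decreases or $\eta$ increases. It does not restrict the size or range of the correlations.

To describe the width of the bands we use an even sequence $r^*$ and numbers $\beta,R>0$ such that

$$|r_{s,t}|\le r^*_{s-t},\qquad\sum_{u\in\mathbb Z}(1+|u|)^{2\beta}r_u^{*2}\le R^2. \tag{3.2}$$

The assumptions of Giurcanu and Spokoiny imply (3.2) with $\beta=1/2$, and also $F^2\asymp n$.

**Proposition 3.1.** *Let $V\ne0$.*

*(a) If $X$ is a segment of a stationary process, then $V\in\mathcal V(n/8,0)$.*

*(b) Assume (3.2). If, for every $j$, the $j$-th diagonal of $V$ has total variation at most $Jr_j^*$, then (3.1) holds with $\eta=0$ and $N=F^2/\{2(J+2)R^2\}$.*

*(c) Assume (3.2), $\sum r^*_j\le K_1$ and $|r_{s,s+j}-\bar r_j|\le\delta_n\sigma_j$ for $0\le s\le s+j<n$. Then (3.1) holds with $\eta=6K_1\delta_n/F$ and $N=F^2/(2R^2)$.*

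Part (b) applies, for instance, to independent stationary pieces joined at $J/2$ unknown break points. When $F^2\asymp n$ it gives $N\asymp n/(J+2)$.

## 4 Estimation of the variance

A truncated variance estimator cannot see correlations beyond the truncation lag, so we need an upper confidence bound for the whole of $F$. At a large lag $u$ the variance of $Q_u$ is typically close to $F^2$. For weakly dependent stationary series this is a known consequence of Bartlett's formula; see also Theorem 4 of Xiao and Wu (2011). We show that a one-sided version holds under (3.1) alone.

Choose integers $1\le M<p\le n$ such that

$$d:=\frac12\Big(\eta+\frac pN\Big)+\frac{4M}p<1. \tag{4.1}$$

Let $f_u=(p-|u|)_+/p^2$ be the Fejér weights and $w_u=f_u\mathbf 1_{\{|u|\ge M\}}$. Define

$$\widehat S^2=\sum_uw_uQ_u^2,\qquad Y(x)=\sum_uw_uQ_u\cos ux,$$
$$\widehat G=\max_x|Y(x)|,\qquad G^2=\max_x\operatorname{Var}Y(x).$$

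**Proposition 4.1.** *Let $0\ne V\in\mathcal V(N,\eta)$. Then $\mathbf E\widehat S^2\ge(1-d)F^2$,*
$$\mathbf P\big(\widehat S\le sF\sqrt{(1-d)/2}\,\big)\le5\sqrt s\qquad(s>0), \tag{4.2}$$
$$\operatorname{Var}\widehat S\le14F^2\big\{\sqrt d+(G/F)^{1/3}\big\}. \tag{4.3}$$

Next, cut $\{0,\dots,n-1\}$ into consecutive blocks with lengths in $[p,2p)$. Consider the symmetric block diagonal matrices whose blocks are Toeplitz and vanish for $|s-t|\ge M$. Let $\Pi$ be the orthogonal projection onto this space. The entries of $\widetilde V=\Pi(XX^\top)$ are the empirical covariances within the blocks.

Let $W$ be $\widetilde V$ with its negative eigenvalues replaced by zero. This is the projection onto the convex cone of covariance matrices, so $\|W-V\|\le\|\widetilde V-V\|$.

Comparing $\widehat F=\|\widetilde V\|$ with $\widehat S$ shows how much of $V$ has been missed. For $\gamma\in(0,1)$ put

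$$\widehat\kappa=\frac{13\widehat G}{\gamma^2\widehat F},\qquad D=\Big(\frac{\sqrt d+\widehat\kappa^{1/3}}\gamma\Big)^{1/2},\qquad\widehat e=\Big(1-\frac{\widehat F}{\widehat S}\Big)_++10D .$$

**Proposition 4.2.** *Let $0\ne V\in\mathcal V(N,\eta)$. With probability at least $1-3\gamma$, either $\widehat e\ge1$ or $\|W-V\|\le\sqrt{3\widehat e}\,F$.*

The radius is small under the following conditions. Here $\beta$, $R$ and $c_0>0$ are fixed, and everything else may depend on $n$:

$$\begin{gathered}V\in\mathcal V(N,\eta)\text{ satisfies (3.2)},\qquad\min_{k\in\mathcal K}s_k^2(V)\ge c_0n,\\ n=O(M^{2\beta+1}),\qquad\gamma\to0,\qquad d\le\gamma^{48}.\end{gathered} \tag{4.4}$$

**Proposition 4.3.** *Under (4.4), $\|W-V\|=O_P(\gamma\sqrt n)$ and $\widehat e=O_P(\gamma)$.*

## 5 Confidence bands for the covariance function

Throughout this section (4.1) is in force and $0<\alpha\le1/2$. The first band has half-widths

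$$b_k(\alpha)=\frac{1300\,\Lambda(\log(8/\alpha))}{\alpha^2\sqrt{1-d}}\cdot\frac{\widehat S}{n-k}.$$

**Theorem 5.1.** *For every $V\in\mathcal V(N,\eta)$,*
$$\mathbf P\big(|\widehat r_k-\theta_k|\le b_k(\alpha)\text{ for all }k\in\mathcal K\big)\ge1-\alpha .$$
*If $32\le N\le n$ and $\eta\le1/2$, one may take $p=\lfloor N/2\rfloor$ and $M=\lfloor N/32\rfloor$. With this choice, whenever (3.2) holds and $k\le n/2$,*
$$\mathbf E\,b_k(\alpha)\le C(\alpha,\beta)\,R\sqrt{\log2m}\,\big(n^{-1/2}+N^{-\beta-1/2}\big).$$

The second band corrects the parametric bootstrap under $\mathcal N(0,W)$. Let $\gamma\le\alpha/24$ and

$$\widetilde\sigma_k=\frac{s_k(W)}{n-k},\qquad\nu=\frac{2\,\widehat e^{\,1/4}\|W\|}{\min_{k\in\mathcal K}s_k(W)},$$

with $\nu=\infty$ if a denominator vanishes. If $\nu\le1/4$, set

$$\widehat\lambda=\frac{1+2\nu}{1-2\nu}\Big\{q_{\alpha-12\gamma}(W)+36\nu\Lambda(\log(1/\gamma))\Big\},\qquad\widehat b_k=\widehat\lambda\,\widetilde\sigma_k .$$

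Otherwise set $\widehat b_k=b_k(\gamma)$.

**Theorem 5.2.** *For every $V\in\mathcal V(N,\eta)$,*
$$\mathbf P\big(|\widehat r_k-\theta_k|\le\widehat b_k\text{ for all }k\in\mathcal K\big)\ge1-\alpha .$$
*If $\alpha$ is fixed and (4.4) holds, then*
$$\max_{k\in\mathcal K}\Big|\frac{\widehat b_k}{q_\alpha(V)\sigma_k}-1\Big|=O_P\big(\gamma^{1/5}\sqrt{\log2m}\big). \tag{5.1}$$

**Remark 5.1.** Suppose that $N\le n$, $N^{2\beta+1}/n\to\infty$ and $\eta\to0$. The second line of (4.4) then holds with
$$M=\lceil n^{1/(2\beta+1)}\rceil,\qquad p=\lceil\sqrt{MN}\rceil,\qquad\gamma=d^{1/48}.$$
So (5.1) tends to zero for bounded $m$. It does so for all $m$ if $\eta+n/N^{2\beta+1}=O(n^{-\varepsilon})$ for some $\varepsilon>0$. Since $V$ may depend on $n$, the convergence is uniform over the class in the first line of (4.4). If $\beta$ is unknown, $M=\lceil N/\log N\rceil$ gives (4.4) for every $\beta$ with $n=O(M^{2\beta+1})$.

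**Remark 5.2.** Take the assumptions of Giurcanu and Spokoiny, but allow $\delta_n=O(n^{1/2-\varepsilon})$. By Proposition 3.1(c), $V\in\mathcal V(n^{3/4},n^{-\varepsilon/2})$ for large $n$, whatever the unknown constants are. Hence the oracle width is attained for every set of lags up to $n/3$.

By (7.1) below, the oracle critical value is at most $\sqrt{2\log(2m/\alpha)}+o(1)$. Theirs exceeds $2\sqrt{\log(m/\alpha)}+\delta_n$. For $m=1$, $\alpha=0.05$ and $\delta_n=0$, the limits are $1.96$ and at least $3.46$. Their target $\bar r_k$ differs from $\theta_k$ by at most $\delta_n\sigma_k$. Our proofs cover it after adding $(1+2\nu)\delta_n$ to $\widehat\lambda$, and $\delta_n$ to $\Lambda$ in $b_k$.

**Remark 5.3.** We have not optimized constants or exponents. They are too conservative for use at ordinary sample sizes. The theorems determine which rates and which leading constant are attainable with guaranteed coverage.

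## 6 Lower bounds

Let $\mathcal S$ be the set of covariance matrices $V\ge I$ of stationary processes that satisfy (3.2). For these, $s_k^2(V)\ge n-k$. The next theorem shows that the cost of guarding against nonstationarity is paid even on $\mathcal S$.

**Theorem 6.1.** *Fix $\beta>0$, $R>1$, $0<\alpha<1/4$ and a lag $k$. Let $N\to\infty$ with $N\le n/8$. Let $\mathcal I_n$ be intervals such that $\mathbf P_V(\theta_k\in\mathcal I_n)\ge1-\alpha$ for all $V\in\mathcal V(N,0)$.*

*(a) There is $c=c(\alpha,\beta,R)>0$ such that, for large $n$,*
$$\sup_{V\in\mathcal S}\mathbf P_V\big(|\mathcal I_n|\ge c\,(n^{-1/2}+N^{-\beta-1/2})\big)\ge1/2 .$$

*(b) Let $\mathcal K=\{k\}$ and $\mathcal I_n=\widehat r_k\pm\widehat b$. If $\liminf N^{2\beta+1}/n<\infty$, then for some $\varepsilon>0$*
$$\limsup_n\,\sup_{V\in\mathcal S}\mathbf P_V\big(\widehat b>(1+\varepsilon)q_\alpha(V)\sigma_k\big)>0 .$$

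At a fixed lag, part (a) matches Theorem 5.1 and part (b) matches Remark 5.1. For growing $m$ we do not show that the factor $\sqrt{\log2m}$ in Theorem 5.1 is necessary.

## 7 Proofs

Below, $\xi$ is a standard normal vector, $X=V^{1/2}\xi$ and $B_u=V^{1/2}E_uV^{1/2}$. Thus $Q_u=\xi^\top B_u\xi$ and $\|B_u\|\le F$.

We use three known inequalities. For symmetric $B$ and $x>0$,

$$\mathbf P\big(\xi^\top B\xi-\operatorname{tr}B>2\|B\|\sqrt x+2\|B\|_\infty x\big)\le e^{-x}; \tag{7.1}$$

see Laurent and Massart (2000), and Bechar (2009) for indefinite $B$. For locally Lipschitz $h$ we use the Gaussian Poincaré inequality $\operatorname{Var}h(\xi)\le\mathbf E|\nabla h|^2$ and the inequality $\mathbf E|h-\mathbf Eh|\le\sqrt{\pi/2}\,\mathbf E|\nabla h|$ of Pisier (1986).

We also need a special case of the inequality of Carbery and Wright (2001), with an explicit constant. If $Z=\xi^\top B\xi+\text{const}$ has standard deviation $\sigma>0$, then

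$$\mathbf P(|Z|\le s\sigma)\le2.5\sqrt s . \tag{7.2}$$

To see this, let $\lambda_i$ be the eigenvalues of $B$. The characteristic function $\chi$ of $Z$ satisfies $|\chi(t)|=\prod_i(1+4\lambda_i^2t^2)^{-1/4}\le(2\sigma^2t^2)^{-1/4}$. With $g$ standard normal, the probability is at most
$$\sqrt e\,\mathbf Ee^{-Z^2/(2s^2\sigma^2)}=\sqrt e\,\mathbf E\chi\big(g/(s\sigma)\big)\le\sqrt e\,2^{-1/4}\sqrt s\,\mathbf E|g|^{-1/2},$$
and $\mathbf E|g|^{-1/2}<1.73$.

### Proof of Proposition 2.1

Assume $F>0$. Put $y=x+\log m$ and $h=F/\sqrt y$. Split $X=X'+X''$ into independent parts, where $X''$ belongs to the eigenvalues of $V$ above $h$. Then $\mathbf E|X''|^2\le F^2/h=F\sqrt y$.

By (7.1), the centred form $X'^\top E_kX'$ is at most $2F\sqrt y+2hy=4F\sqrt y$ in modulus, except with probability $2e^{-y}$.

Given $X''$, the cross term $2X'^\top E_kX''$ is centred normal with variance at most $4h|X''|^2$. Except with probability $e^{-y}$, its modulus is at most $2|X''|\sqrt{2hy}\le|X''|^2+2F\sqrt y$.

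The centred form $X''^\top E_kX''$ is at most $|X''|^2+F\sqrt y$ in modulus for all $k$. By (7.1), $|X''|^2\le F\sqrt y+4Fx$ except with probability $e^{-x}$.

The sum of the three bounds is at most $9F\sqrt y+8Fx$. The total exceptional probability is $3me^{-y}+e^{-x}=4e^{-x}$. ∎

### Proof of Proposition 2.2

Put $a=\|U-U'\|$ and $b=\max(\|U\|,\|U'\|)$, and assume $a>0$. We have
$$|s_k^2(U)-s_k^2(U')|=2\big|\operatorname{tr}\{E_k(U-U')E_k(U+U')\}\big|\le4ab .$$
Hence $|s_k(U)-s_k(U')|\le2\sqrt{ab}$, which gives the first claim.

Let $\Delta=U^{1/2}-U'^{1/2}$ and $\Sigma=U^{1/2}+U'^{1/2}$, and write $\|\cdot\|_4$ for the Schatten 4-norm. We follow the argument of Powers and Størmer (1970). If $\phi$ is a unit eigenvector of $\Delta$ with eigenvalue $\lambda$, then $|\phi^\top(U-U')\phi|=|\lambda|\,\phi^\top\Sigma\phi\ge\lambda^2$. Summing squares over an eigenbasis gives $\|\Delta\|_4\le\sqrt a$. Also $\|\Sigma\|_4\le2\sqrt b$.

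Set $A_\pm=c\Delta\pm\Sigma/c$ with $c^2=2\sqrt{b/a}$. Then $\|A_\pm^2\|=\|A_\pm\|_4^2\le8\sqrt{ab}$. Writing $Q_k(z)=z^\top E_kz$, we have
$$Q_k(U^{1/2}\xi)-Q_k(U'^{1/2}\xi)=\tfrac14\{Q_k(A_+\xi)-Q_k(A_-\xi)\}.$$
Apply Proposition 2.1 to $A_+^2$ and $A_-^2$. With probability at least $1-8e^{-x}$, the two centred forms on the left differ by at most $36\sqrt{ab}\,\Lambda(x)\le36\nu\Lambda(x)s_k(U)$ for all $k\in\mathcal K$. Since $s_k(U)\le s_k(U')/(1-2\nu)$, the second claim follows. ∎

### Proof of Proposition 2.3

The bound $q_\alpha\ge1/25$ follows from (7.2).

Let $T=\max_k|Q_k-\mathbf EQ_k|/s_k$, and let $h$ be $T$ clipped to $[q_\alpha,q_{\alpha-\delta}]$. Then $q_\alpha$ is a median of $h$, and $\mathbf P(T\ge q_{\alpha-\delta})\ge\alpha-\delta$. A median minimizes the mean absolute deviation, so Pisier's inequality gives
$$(\alpha-\delta)(q_{\alpha-\delta}-q_\alpha)\le\sqrt{\pi/2}\,\mathbf E|\nabla h| .$$

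The gradient vanishes almost everywhere outside $\{q_\alpha<T<q_{\alpha-\delta}\}$. This event is contained in an event $A$ of probability $\delta$. Moreover $|\nabla h|\le H:=\sqrt2\max_k|B_k\xi|/\|B_k\|$. By convexity, $\mathbf E\exp\{|B_k\xi|^2/(4\|B_k\|^2)\}\le\mathbf Ee^{g^2/4}=\sqrt2$, so $\mathbf Ee^{H^2/8}\le2m$. Jensen's inequality conditionally on $A$ yields $\mathbf EH\mathbf 1_A\le\delta\sqrt{8\log(2m/\delta)}$. It remains to note that $\sqrt{4\pi}<4$. ∎

### Proof of Proposition 3.1

We compute $\|V-V^{(u)}\|^2$ diagonal by diagonal. On each diagonal, at most $2u$ terms compare an entry of $V$ with an added zero.

(a) Only these terms contribute, and they give at most $2u\sum_{|j|<n}r_j^2$. By stationarity, $\operatorname{Var}\sum_{t=0}^{2n-1}X_t^2\le4\operatorname{Var}\sum_{t=0}^{n-1}X_t^2$. This means $\sum_{|j|<2n}(2n-|j|)r_j^2\le4F^2$, so $\sum_{|j|<n}r_j^2\le4F^2/n$.

(b) The extended $j$-th diagonal has variation at most $(J+2)r_j^*$. Its increments over $u$ steps have absolute sum at most $u(J+2)r_j^*$, and each is at most $2r_j^*$ in modulus. Hence $\|V-V^{(u)}\|^2\le2u(J+2)R^2$.

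(c) The boundary terms give at most $2uR^2$. The others give at most $\sum_j(n-|j|)\cdot2\delta_n\sigma_{|j|}\cdot2r_j^*\le4\sqrt2\,\delta_nK_1F$. ∎

### Proof of Proposition 4.1

On $[-\pi,\pi]^2$ consider the measure
$$\mu(dx,dy)=\Big|\sum_{s,t}r_{s,t}e^{i(sx-ty)}\Big|^2\frac{dx\,dy}{(2\pi)^2},$$
which has total mass $F^2$. Parseval's identity gives

$$\operatorname{Cov}(Q_u,Q_v)=2\operatorname{tr}(E_uVE_vV)=2\int\cos ux\,\cos vy\;d\mu . \tag{7.3}$$

It also gives $\int\cos u(x-y)\,d\mu=F^2-\frac12\|V-V^{(u)}\|^2$. Therefore

$$\operatorname{Var}Q_u=F^2-\tfrac12\|V-V^{(u)}\|^2+\int\cos u(x+y)\,d\mu . \tag{7.4}$$

*The mean.* Average (7.4) with the weights $f_u$. The last term becomes nonnegative, because the Fejér kernel is nonnegative. The lags $|u|<M$ have total weight at most $2M/p$, and each variance is at most $2F^2$. By (3.1),
$$\mathbf E\widehat S^2\ge\sum_uw_u\operatorname{Var}Q_u\ge(1-d)F^2 .$$

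*The bound (4.2).* Give the lags probabilities proportional to $w_u\operatorname{Var}Q_u$. On the event in (4.2), the lags with $Q_u^2\le s^2\operatorname{Var}Q_u$ carry mass at least $1/2$. By (7.2) their expected mass is at most $2.5\sqrt s$. Markov's inequality gives (4.2).

*The variance.* Let $L=\|V\|_\infty$ and $\Gamma_{uv}=\sqrt{w_uw_v}\,\xi^\top B_uB_v\xi$. The matrix $4\Gamma$ is the Gram matrix of the gradients of the variables $\sqrt{w_u}Q_u$. Hence $|\nabla\widehat S|^2\le4\|\Gamma\|_\infty\le4\|\Gamma\|$. Substituting (7.3) for one of the two factors,
$$\sum_{u,v}w_uw_v\operatorname{Cov}(Q_u,Q_v)^2=2\int\operatorname{Cov}(Y(x),Y(y))\,d\mu\le2G^2F^2 .$$
The variable $\xi^\top B_uB_v\xi$ has mean $\frac12\operatorname{Cov}(Q_u,Q_v)$ and variance at most $2\|B_uB_v\|^2\le2L^2F^2$. So $\mathbf E\|\Gamma\|^2\le F^2(G^2/2+2L^2)$, and the Poincaré inequality gives

$$\operatorname{Var}\widehat S\le F(3G+6L). \tag{7.5}$$

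*The largest eigenvalue.* Let $\phi$ be a unit eigenvector of $V$ for $L$, extended by zero. Let $\phi_j$ be its shift by $j$, and $c_u=\phi^\top E_u\phi$. For $0\le j<p$, condition (3.1) gives $\phi_j^\top V\phi_j=\phi^\top V^{(j)}\phi\ge L-\sqrt{2d}\,F$. Averaging over $j$ and using the Cauchy–Schwarz inequality,

$$L-\sqrt{2d}\,F\le F\,\Big\|\frac1p\sum_{j=0}^{p-1}\phi_j\phi_j^\top\Big\|=F\Big(\sum_uf_uc_u^2\Big)^{1/2}. \tag{7.6}$$

Put $H_x=\sum_uw_u\cos(ux)E_u$, so that $Y(x)=X^\top H_xX$ and $\|H_x\|_\infty\le1$. Since $V\ge L\phi\phi^\top$,
$$G^2\ge2\operatorname{tr}(H_xV)^2\ge2L^2(\phi^\top H_x\phi)^2 .$$
The $c_u$ are the cosine moments of the probability density $|\sum_t\phi(t)e^{itx}|^2/2\pi$. Thus $\sum_uw_uc_u^2$ is an average of $\phi^\top H_x\phi$ over $x$, and so it is at most $G/L$. It follows that $\sum_uf_uc_u^2\le d/2+G/L$.

Write $l=L/F$ and $\kappa=G/F$. Then (7.6) gives $l\le2.2\sqrt d+\sqrt{\kappa/l}$. Considering the cases $l\le\kappa^{1/3}$ and $l>\kappa^{1/3}$, we obtain $l\le2.2\sqrt d+\kappa^{1/3}$. Finally, $\kappa\le\sqrt2$ implies $3\kappa\le4\kappa^{1/3}$. Inserting these bounds in (7.5) proves (4.3). ∎

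### Proof of Proposition 4.2

Consider a block with covariance matrix $V_b$. It has fewer than $2M$ retained diagonals, each of length at least $p/2$. The sum of $XX^\top$ along one of them has variance at most $2\|V_b\|^2$. Hence

$$\mathbf E\|\widetilde V-\Pi V\|^2\le8(M/p)F^2\le2dF^2 . \tag{7.7}$$

Each of the following holds with probability at least $1-\gamma$:
$$\|\widetilde V-\Pi V\|\le\sqrt{2d/\gamma}\,F,\qquad G\le\frac{6.25\,\widehat G}{\gamma^2},\qquad\widehat S\ge(1-d)F-2\sqrt{\operatorname{Var}\widehat S/\gamma}.$$
The first is Markov's inequality. The second is (7.2) at a point where $\operatorname{Var}Y(x)$ is maximal. The third follows from Chebyshev's inequality and $\mathbf E\widehat S\ge(\mathbf E\widehat S^2)^{1/2}-(\operatorname{Var}\widehat S)^{1/2}$.

Suppose that all three hold and $\widehat e<1$. Then $\sqrt{2d/\gamma}\le\sqrt2D\le\widehat e$. So $\widehat F\le2F$, and therefore $G/F\le\widehat\kappa$. From (4.3) and $d\le D$ we get $\widehat S\ge(1-8.5D)F$. Consequently
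$$\|\Pi V\|\ge\min(1,\widehat F/\widehat S)\,(1-8.5D)F-\sqrt2DF\ge(1-\widehat e)F .$$
By orthogonality,
$$\|\widetilde V-V\|^2=F^2-\|\Pi V\|^2+\|\widetilde V-\Pi V\|^2\le3\widehat eF^2 .\qquad∎$$

### Proof of Proposition 4.3

Under (4.4) we have $c_0n/2\le F^2\le R^2n$ and $M^{-2\beta}\le n/(pM^{2\beta})=O(d)$. Condition (3.2) gives

$$\sum_uw_u(\mathbf EQ_u)^2\le\frac{n^2R^2}{pM^{2\beta}}, \tag{7.8}$$

which is $O(nd)$.

*The matrix $W$.* We split $\|V-\Pi V\|^2$ into three parts.

- Entries with $|s-t|\ge M$ contribute at most $nR^2M^{-2\beta}$.
- The other entries outside the blocks contribute at most $(n/p)MR^2$.
- For a retained diagonal $z_1,\dots,z_\ell$ of a block, use $\sum_i(z_i-\bar z)^2=\ell^{-1}\sum_{i<j}(z_i-z_j)^2$. Together these diagonals contribute at most $(2/p)\sum_{1\le u<2p}\|V-V^{(u)}\|^2\le16dF^2$.

With (7.7), this gives $\|\widetilde V-V\|=O_P(\sqrt{nd})$. The first claim follows, and so does $\widehat F/F=1+O_P(\sqrt d)$.

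*The statistic $\widehat G$.* Write $V=V_1+V_2$, where $V_1$ keeps the entries with $|s-t|<M$. Then $\|V_1\|_\infty\le R\sqrt{2M}$, $\|V_2\|^2=O(nd)$ and $\|H_x\|^2\le n/p$. Therefore
$$G\le\sqrt2\max_x\|H_xV\|=O(\sqrt{nd}).$$

Let $Z(x)=Y(x)-\mathbf EY(x)$. The function $Z^4$ is a nonnegative trigonometric polynomial of degree less than $4p$, so its maximum is at most $8p$ times its average. As $Z(x)$ is a centred Gaussian quadratic form, $\mathbf EZ(x)^4\le15\{\operatorname{Var}Z(x)\}^2$. The average of $\operatorname{Var}Z(x)$ over $x$ is $\sum w_u^2\operatorname{Var}Q_u\le2F^2/p$. Hence $\mathbf E\max Z^4\le240\,G^2F^2$.

By (7.8), $\max_x|\mathbf EY(x)|=O(\sqrt{nd})$. Thus $\widehat G=O_P(\sqrt n\,d^{1/4})$ and $D=O_P(d^{1/24}\gamma^{-5/6})=O_P(\gamma)$.

*The statistic $\widehat S$.* The last term of (7.4) equals $\sum_{s,t}r_{s+u,t}r_{s,t+u}$. For $|u|\ge M$, one of $|j+u|$ and $|j-u|$ is at least $M$, so this term is at most
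$$n\sum_jr^*_{j+u}r^*_{j-u}\le2nR^2M^{-\beta}.$$
Together with (7.8), this gives $\mathbf E\widehat S^2\le F^2(1+O(\sqrt d))$. By (4.3), $\operatorname{Var}\widehat S=O(nd^{1/6})$. Hence $(1-\widehat F/\widehat S)_+=O_P(d^{1/12})=O_P(\gamma)$. ∎

### Proof of Theorem 5.1

The case $V=0$ is trivial. Otherwise, (4.2) with $s=\alpha^2/100$ shows that $F\le100\sqrt2\,\alpha^{-2}\widehat S/\sqrt{1-d}$ with probability at least $1-\alpha/2$. Proposition 2.1 with $x=\log(8/\alpha)$ then gives the coverage, since $900\sqrt2<1300$.

The stated choice of $p$ and $M$ gives $d\le3/4$. Under (3.2), inequality (7.8) yields $\mathbf E\widehat S^2\le2nR^2+n^2R^2/(pM^{2\beta})$. This proves the bound on the width. ∎

### Proof of Theorem 5.2

*Coverage.* Let $V\ne0$. With probability at least $1-\alpha$, the following three events all occur: the event of Proposition 4.2, coverage by the band $b_k(\gamma)$, and coverage by the band $\widehat r_k\pm q_{\alpha-4\gamma}(V)\sigma_k$. We work on their intersection. If $\nu>1/4$, there is nothing more to prove.

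Let $\nu\le1/4$. Since $s_k(W)\le\sqrt2\|W\|$, we have $\widehat e^{\,1/2}\le1/32$. Proposition 4.2 then gives $F\le1.06\|W\|$ and
$$\{\|W-V\|\max(F,\|W\|)\}^{1/2}\le2\widehat e^{\,1/4}\|W\|=\nu\min_ks_k(W).$$
Proposition 2.2 is a deterministic statement about two matrices. Apply it with $U=W$, $U'=V$, level $\alpha-12\gamma$ and $x=\log(1/\gamma)$. It yields $q_{\alpha-4\gamma}(V)\sigma_k\le\widehat\lambda\widetilde\sigma_k$ for all $k\in\mathcal K$, so the band covers.

*Width.* Put $\ell=\sqrt{\log2m}$ and $\Lambda=\Lambda(\log(1/\gamma))=O(\ell\log(1/\gamma))$. By Proposition 4.3 and (4.4), with probability tending to one, Proposition 2.2 applies to both $(V,W)$ and $(W,V)$ with $\nu'=\gamma^{1/4}$ in place of $\nu$. Hence $\max_k|\widetilde\sigma_k/\sigma_k-1|=O_P(\gamma^{1/4})$ and $\nu=O_P(\gamma^{1/4})$. On the same event,
$$(1-2\nu')\,q_\alpha(V)-36\nu'\Lambda\le q_{\alpha-12\gamma}(W)\le\frac{q_{\alpha-20\gamma}(V)+36\nu'\Lambda}{1-2\nu'}.$$
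Proposition 2.1 gives $q_\alpha(V)=O(\ell)$. Proposition 2.3 gives $q_{\alpha-20\gamma}(V)-q_\alpha(V)=O(\gamma\Lambda)$. Therefore $\widehat\lambda=q_\alpha(V)+O_P(\gamma^{1/5}\ell)$. Since $q_\alpha(V)\ge1/25$, (5.1) follows. ∎

### Proof of Theorem 6.1

For those $n$ with $N^{2\beta+1}\ge n$, part (a) follows from the usual two-point argument. The stationary matrices $I\in\mathcal S$ and $I+cn^{-1/2}E_k$, with $c\le1/2$, give laws with Kullback–Leibler divergence at most $c^2$. Their values of $\theta_k$ differ by at least $c/(2\sqrt n)$. By Pinsker's inequality, under $V=I$ the interval contains both values with probability at least $1-2\alpha-c$. This exceeds $1/2$ for small $c$.

For the rest of (a), and for (b), we work along a sequence with $N^{2\beta+1}=O(n)$. In particular $N=o(n)$.

*One law that is a mixture in two ways.* Let $\xi$, $g$ and $v$ be independent. Here $g$ is a standard normal scalar, and $v=(v_0,\dots,v_{n-1})^\top$ is zero mean stationary Gaussian with covariances $\rho_u=\exp\{-u^2/(18N^2)\}$. For $a>0$ put
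$$X=\xi+\sqrt a\,g\,v .$$
Given $g$, this vector is stationary Gaussian with covariance matrix $V_g=I+ag^2(\rho_{s-t})$. Given $v$, it is Gaussian with covariance matrix $V_v=I+avv^\top$.

By Proposition 3.1(a), $V_g\in\mathcal V(N,0)$ always. Since $\sum_u(1+|u|)^{2\beta}\rho_u^2=O(N^{2\beta+1})$, there is $c_1=c_1(\beta,R)>0$ such that

$$V_g\in\mathcal S\quad\text{whenever}\quad ag^2\le c_1N^{-\beta-1/2}. \tag{7.9}$$

We claim that $\mathbf P(V_v\in\mathcal V(N,0))\to1$. The covariances of $v_t$ and of $3N(v_{t+1}-v_t)$ are bounded by $Ce^{-|u|/N}$, and the second process has variance at most one. Since $N=o(n)$, Chebyshev's inequality gives
$$\frac{|v|^2}n\xrightarrow{P}1,\qquad\frac{v^\top E_kv}{n-k}\xrightarrow{P}1,\qquad\sum_{t=0}^{n-2}(v_{t+1}-v_t)^2\le(1+o_P(1))\frac n{9N^2}.$$
Let $v_*$ be the largest $|v_t|$ among the first and last $\lceil2N\rceil$ indices. Summing absolute increments shows that $v_*=O_P(1)$. Let $v^{(u)}$ be the shift of $v$ extended by zero. With probability tending to one, simultaneously for $1\le u\le2N$,
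$$|v-v^{(u)}|^2\le u^2\sum_{t=0}^{n-2}(v_{t+1}-v_t)^2+2uv_*^2\le\frac{u|v|^2}{4N},$$
because $2/9<1/4$. On this event,
$$\|V_v-V_v^{(u)}\|^2\le4u+4a^2|v|^2|v-v^{(u)}|^2\le\frac uN\big(n+a^2|v|^4\big)\le\frac uN\|V_v\|^2 .$$
For $u>2N$, (3.1) is automatic, since two nonnegative definite matrices have a nonnegative inner product. This proves the claim.

Conditioning once on $g$ and once on $v$, we obtain

$$\mathbf P(\theta_k(V_g)\in\mathcal I_n)\ge1-\alpha,\qquad\mathbf P(\theta_k(V_v)\in\mathcal I_n)\ge1-\alpha-o(1), \tag{7.10}$$

while $\theta_k(V_g)-\theta_k(V_v)=a\{g^2-1+o_P(1)\}$.

*Part (a).* Choose $A$ so large that $\mathbf P(g^2\le A,\ |g^2-1|\ge1/A)>2\alpha+1/2$. Put $a=c_1N^{-\beta-1/2}/A$. By (7.9) and (7.10), for large $n$ the event $\{V_g\in\mathcal S,\ |\mathcal I_n|\ge a/(2A)\}$ has probability at least $1/2$. Conditioning on $g$ gives (a).

*Part (b).* Put $a=h/\sqrt n$ with a small fixed $h>0$. By (7.9), $V_g\in\mathcal S$ when $g^2\le c_2/h$, where $c_2>0$ does not depend on $h$ or $n$.

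The cross term between $\xi$ and $v$ in $\widehat r_k$ is $O_P(\sqrt{a/n})=o_P(n^{-1/2})$. So, for each value of $g$,
$$\sqrt n\,\{\widehat r_k-\theta_k(V_g)\}\to\mathcal N(0,\tau^2),\qquad\sqrt n\,\{\widehat r_k-\theta_k(V_v)\}\to\mathcal N\big(h(g^2-1),\tau^2\big)$$
in distribution. Here $\tau^2=2$ if $k=0$, and $\tau^2=1$ otherwise. The first limit shows that $\sqrt n$ times the oracle half-width at $V_g$ tends to $\tau z$, where $z=\Phi^{-1}(1-\alpha/2)$.

Suppose that (b) fails. Then $\sqrt n\,\widehat b\le\tau z+o_P(1)$ for each $g$ with $g^2\le c_2/h$. Put $\psi(t)=\Phi(z-t)-\Phi(-z-t)$. The second limit and Fatou's lemma give
$$\limsup_n\mathbf P(\theta_k(V_v)\in\mathcal I_n)\le\mathbf E\,\psi\big(h(g^2-1)/\tau\big)+\mathbf P(g^2>c_2/h).$$
The function $\psi$ is even and has bounded derivatives, with $\psi(0)=1-\alpha$ and $\psi''(0)<0$. As $h\to0$, the right side equals $1-\alpha+\psi''(0)h^2/\tau^2+o(h^2)$. For small $h$ this contradicts (7.10). ∎
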